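\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{\bf SIRS Epidemics with Vaccination on Bounded-Degree Networks:\\ Arbitrary Phase Diagrams under Long-Lasting Immunity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact $3^n$-state Markov chain of the discrete-time SIRS epidemic with vaccination, and ask which sets of vaccination levels can eradicate the epidemic on a given sequence of networks. The known spectral conditions are thresholds. We show that when immunity is long-lasting, the true answer can be essentially arbitrary. Take any two disjoint compact sets of triples (infection probability, healing probability, vaccine coverage) in $(0,1)^2\times[0,1)$. For every sufficiently small probability of immunity loss, we construct connected graphs of bounded degree on which the mixing time is $O(\log n)$ on the first set and $e^{\Omega(n)}$ on the second. This holds for both the infection-dominant and the vaccination-dominant model. In particular, vaccinating $99\%$ of a population can turn logarithmic extinction into exponentially long survival, and the two phases can alternate any finite number of times as the coverage grows. Some restriction on the rates is necessary: in the vaccination-dominant model, vaccination never prolongs the epidemic if its probability is at least that of healing and at most that of retaining immunity.
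\end{abstract}

\section{Introduction}

Since the work of Kermack and McKendrick \cite{km}, epidemic models have been understood mainly through their thresholds. The best known practical consequence is herd immunity: there is a critical vaccine coverage, and every higher coverage eradicates the disease \cite{britton}. On a network one expects the critical coverage to depend on the graph, but one still expects it to exist.

We examine this expectation in the model of Azizan Ruhi and Hassibi \cite{ah}. Each of $n$ nodes is susceptible, infected or recovered. In each time step an infected node transmits to each neighbor with probability $\beta$ and heals with probability $\delta$. A recovered node loses its immunity with probability $\gamma$, and a susceptible node is vaccinated with probability $\theta$. In the absence of disease a fraction $s=\gamma/(\gamma+\theta)$ of the nodes is susceptible, and we call $1-s$ the \emph{coverage}. Building on \cite{ahn}, the papers \cite{ah,aah} obtain $O(\log n)$ mixing when $\beta\lambda_{\max}(A)/\delta<1$, where $A$ is the adjacency matrix. They also obtain local stability of the mean-field disease-free state when $s\beta\lambda_{\max}(A)/\delta<1$. Both conditions gain a factor $1-\theta$ when the vaccine dominates the infection. Once satisfied, each of these conditions remains satisfied as $\theta$ grows. Does fast mixing itself have this property? If it does not, what can the eradication region look like?

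We show that for long-lasting immunity the region can have essentially any shape. Given two disjoint compact sets of triples $(\beta,\delta,s)$ in $(0,1)^2\times(0,1]$ and a small enough $\gamma$, a single sequence of bounded-degree graphs has logarithmic mixing time on the first set and exponential mixing time on the second. The graphs are undirected and unweighted, all nodes have the same rates, and the rates do not depend on $n$. Extinction holds from every initial state, while survival needs only one infected node. It follows that no criterion which is monotone in the coverage can characterize eradication on all bounded-degree networks, whatever information about the graph it uses. Our graphs are built for the purpose. They depend on the two sets and on the scale of $\gamma$, and their degree bound is very large.

Rigorous survival results for the continuous-time SIRS process are available on expanders, on connected stars and on random graphs \cite{fgk,gkk,hdm,ln}. Lam and Nguyen \cite{ln} point out that, for lack of monotonicity, even the existence of a phase transition is a difficulty for this process. The closest precedents for our mechanism are empirical and numerical. Bolker and Grenfell \cite{bg} suggested that vaccination may hinder the eradication of measles by desynchronizing cities. Simulations of SIRS models with fixed infectious and refractory periods show that long-range links cause synchronization and extinction \cite{ka,am}. Non-monotone fade-out has been observed numerically in a well-mixed model with vaccination \cite{bsg}. For other dynamics, non-monotonicity appears in \cite{gut,cs}, and a noisy cellular automaton with at least two phase transitions is constructed in \cite{mst}. In that construction the local rule is designed. Here the rule is a standard epidemic model, only the graph is chosen, and the phase is prescribed in three parameters at once.

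The proof uses several classical ideas: a graphical construction \cite{harris}, the description of a single outbreak by a locally dependent random graph \cite{kuul}, series--parallel amplification \cite{ms}, and a contour argument for oriented percolation \cite{durrett}. Controlling the susceptibility of a node through its latest clock ring is also the idea behind the forced-infection process of \cite{ln}. We prove all the estimates that we need.

\section{Model Description}

\subsection{Exact Markov Chain Model}

Each node of a connected graph with $n$ nodes is in state $S$, $I$ or $R$. Given the current state, the nodes update independently. An infected node moves to $R$ with probability $\delta$, and a recovered node moves to $S$ with probability $\gamma$. For a susceptible node with $j$ infected neighbors, put $f=1-(1-\beta)^j$. Its transition probabilities are
\[
\begin{array}{l|cc}
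 & S\to I & S\to R\\ \hline
\text{infection-dominant model} & f & (1-f)\theta\\
\text{vaccination-dominant model} & (1-\theta)f & \theta
\end{array}
\]
With the remaining probability a node keeps its state. For $\theta=0$ both models are the SIRS chain. Under the stationary distribution $\pi$ the nodes are independent, each being $S$ with probability $s=\gamma/(\gamma+\theta)$ and $R$ otherwise. The mixing time $\tmix$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every initial state.

We describe the chain by $\gamma$ and the triple $p=(\beta,\delta,s)$, so that $\theta=\gamma(1-s)/s$. The main result is the following.

\begin{theorem}\label{main}
Let $\cF$ and $\cE$ be disjoint nonempty compact subsets of $(0,1)^2\times(0,1]$. For every sufficiently small $\epsilon>0$ there are constants $c,C>0$ and a sequence of connected graphs, with $n\to\infty$ nodes and maximum degree at most $C$, such that the following holds in both models and for all $\gamma\in[\epsilon,2\epsilon]$.
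\begin{enumerate}[label=\alph*)]
\item If $p\in\cF$, then $\tmix\le C\log n$.
\item If $p\in\cE$, then $\tmix\ge e^{cn}$. Moreover, if the initial state is drawn from $\pi$ and one suitable node is then infected, the infection lasts at least $e^{cn}$ steps with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\subsection{Graphical Construction}

Assume $\gamma+\theta\le1$. \emph{Step} $t$ is the transition from time $t$ to time $t+1$. We build the chain from the following independent variables.
\begin{itemize}
\item In each step, each node has a \emph{waning mark} with probability $\gamma$, a \emph{vaccine mark} with probability $\theta$, and no mark otherwise.
\item For each node $v$ and each $t\ge0$ there is a \emph{script} $\Pi(v,t)$, which is a finite list of independent rows. A row contains an \emph{arrow} to each neighbor of $v$ independently with probability $\beta$. Independently, it is the last row with probability $\delta$.
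\end{itemize}
Node $v$ initially \emph{holds} $\Pi(v,0)$. If it has a mark in step $t$, then whatever its state, it holds $\Pi(v,t+1)$ from time $t+1$ until the next replacement.

In each step, every infected node executes the first unused row of the script it holds: it sends the arrows of that row, and it recovers if the row is the last one. A recovered node with a waning mark becomes susceptible. A susceptible node becomes infected if it receives an arrow, and recovered if it has a vaccine mark. If both happen, the dominance rule decides.

A node that has finished a script can be infected again only after a new mark, so an infected node always has an unused row. This row is independent of the past. Hence the construction has the law of the chain, and the Markov property holds for the states together with the arrows sent. We will often use two facts:
\begin{enumerate}[label=(G\arabic*)]
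\item A node that is not susceptible stays so until its next waning mark. In particular, a node whose latest mark is a vaccine mark is not susceptible.
\item Every step that a node spends infected uses up one row.
\end{enumerate}

A \emph{path} is a sequence of nodes $v_t$, indexed by an interval of times, such that $v_t$ is infected at time $t$ and each move is of one of two kinds. Either $v_{t+1}=v_t$, or $v_{t+1}$ is susceptible at time $t$ and receives an arrow from $v_t$ in step $t$. Every infection can be traced back along a path to an initial infection.

\section{The Networks}

Fix $\cF$ and $\cE$. Unless $m$ or $n$ appears in it, asymptotic notation refers to $\epsilon\to0$. It is uniform in $p\in\cF\cup\cE$, in $\gamma\in[\epsilon,2\epsilon]$, in the initial state and in the size of the graph. We write $\omega(x)$ for a quantity whose ratio to $x$ tends to infinity. Put
\[
k=\lceil\log(1/\epsilon)\rceil,\qquad \ell=k^2,\qquad L=\ell^{12},\qquad \Lambda=\ell^{22},\qquad B=\lceil k/\epsilon\rceil .
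\]
Every fixed power of $\ell$ is $o(\epsilon^{-1/2})$, and $B=e^{O(k)}=e^{o(\ell)}$. Also $\epsilon\le\gamma+\theta=O(\epsilon)$. So a node has no mark in $B$ given steps with probability at most $\epsilon$, and it has no mark in $6B$ given steps with probability at least $e^{-O(k)}$.

\subsection{Wires}

A \emph{diamond} of width $r$ from $x$ to $x'$ consists of $r$ middle nodes, each adjacent to $x$ and $x'$. Give each node an independent script, and independently call it \emph{open} with probability $s$. The diamond \emph{conducts} if $x$ is open and there is an open middle node $y$ such that the script of $x$ has an arrow to $y$ and the script of $y$ has an arrow to $x'$.

Let $\nu$ be the number of rows in a script, and put $X=1-(1-\beta)^\nu$ and $\tau=\EE X$. The diamond conducts with probability
\[
q_r(p)=s\,\EE\big[1-(1-s\tau X)^r\big]\in(0,1).
\]
Put $a_r(p)=-\log q_r(p)$. These continuous functions allow a graph to distinguish between parameters.

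\begin{lemma}\label{separate}
There are an integer $\rho$ and a number $\Delta>0$ such that $\max_{r\le\rho}|a_r(p)-a_r(p')|\ge\Delta$ for all $p\in\cF$ and $p'\in\cE$.
\end{lemma}
\begin{proof}
We have $\lim_r q_r=s$, $q_1=s^2\tau^2$ and $q_2=2s^2\tau^2-s^3\tau^2\EE X^2$. So the sequence $(q_r)$ determines $s$, $\EE X$ and $\EE X^2$. It therefore determines $\phi(y)=\EE y^\nu$ at $y=1-\beta$ and at $y=(1-\beta)^2$. Now
\[
\frac1{\phi(y)}-1=\frac{1-y}{\delta y}.
\]
The value of this expression at the second point, divided by its value at the first, is $1+1/(1-\beta)$. This determines $\beta$, and then $\delta$. Hence the open sets $\{|a_r(p)-a_r(p')|>1/j\}$, for $r,j\ge1$, cover the compact set $\cF\times\cE$. Take a finite subcover.
\end{proof}

Write $a_+=a_1+\dots+a_\rho$. Fix $\eta>0$ with $3\rho\eta\le\Delta$ and with $2\eta<a_r$ on $\cE$ for all $r\le\rho$. Choose finitely many points of $\cE$, called \emph{types}, such that every $p\in\cE$ has a type $g$ with
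\begin{equation}\label{cover}
\sum_{r\le\rho}|a_r(p)-a_r(g)|\le\eta .
\end{equation}
For every $p\in\cF$ and every type $g$, at least one of the following holds:
\begin{align}
a_r(p)&\le a_r(g)-3\eta\quad\text{for some } r\le\rho,\label{F1}\\
a_+(p)&\ge a_+(g)+3\eta .\label{F2}
\end{align}
Indeed, if \eqref{F1} fails, then all differences $a_r(p)-a_r(g)$ exceed $-3\eta\ge-\Delta$. By Lemma \ref{separate} one of them is at least $\Delta$, so their sum is at least $\Delta-3(\rho-1)\eta\ge3\eta$.

A \emph{wire} $W$ of order $\lambda$ consists of nodes $x_0,\dots,x_h$, with $\lambda\le h\le\rho\lambda$, and a diamond of width $r_i\le\rho$ from $x_{i-1}$ to $x_i$ for each $i$. Only its two ends, the \emph{entry} $x_0$ and the \emph{exit} $x_h$, may have neighbors outside $W$. Its other nodes are \emph{interior}. We put $a(W)=\sum_i a_{r_i}(p)$. Both $|W|$ and $a(W)$ are $O(\lambda)$, and reversing a wire does not change $a(W)$. We use only the orders $\ell$, $\ell^{10}$ and $\Lambda$.

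\subsection{Towns and Roads}

A \emph{town} of type $g$ has three kinds of parts.
\begin{itemize}
\item The \emph{core} is a set $Z$ of $\lceil1/\epsilon\rceil$ nodes with no edges between them.
\item For each $d\in\{3,\dots,L\}$ there are $2^\ell$ \emph{fuses} of length $d$. A fuse has $d$ layers, and consecutive layers are completely joined. The first and last layers are single nodes, its entry and exit, and both are adjacent to all of $Z$. Each interior layer has $k$ nodes.
\item For each interior node $v$ of each fuse and each $r\le\rho$, there are
\[
N_r=\big\lceil e^{(a_r(g)-2\eta)\ell}\big\rceil
\]
\emph{shortcuts}. Each is a wire of $\ell$ diamonds of width $r$, with its entry adjacent to all of $Z$ and its exit adjacent to $v$.
\end{itemize}
A fuse together with its shortcuts is a \emph{petal}. The petals are the components that remain when the core is removed from the town. A town has $e^{O(\ell)}$ nodes.

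A \emph{road} of type $g$ joins two towns. It contains two \emph{caps}, which are wires of $\ell^{10}$ diamonds of width one. One end of each cap is a core node of the corresponding town, and the other end is called a \emph{junction}. The road also contains
\[
N=\big\lceil e^{(a_+(g)+2\eta)\Lambda}\big\rceil
\]
identical \emph{lanes}. A lane is a wire with $\Lambda$ diamonds of each width $1,\dots,\rho$, and it has one end adjacent to each junction. A \emph{plain road} is a single wire of $\Lambda$ diamonds of width one.

The graph $G_m$ is a line of \emph{stations}. For each type it has a run of $m$ towns of that type, joined by roads of that type. Between consecutive runs it has $m$ single nodes, called \emph{posts}. Any two consecutive stations of which at least one is a post are joined by a plain road, whose ends are posts or core nodes. For fixed $\epsilon$, the graph $G_m$ is connected and has $n=\Theta(m)$ nodes. Its maximum degree is $e^{O(\Lambda)}$, independently of $m$.

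The design works as follows. A fuse can store the infection for up to $L$ steps and then return it to the core, by which time some core node has lost its immunity. Under \eqref{F1} the shortcuts conduct, so an infected core exhausts all the fuses at once and the storage fails. Under \eqref{F2} the lanes do not conduct, and the towns die in isolation. Under \eqref{cover} the shortcuts are blocked while the fuses and the lanes work. The caps make transmission between towns so rare that only towns with working fuses live long enough to achieve it.

\subsection{Transmission along a Wire}

The estimates in this part hold whatever happens outside the wire or petal concerned.

A wire of order $\lambda$ is \emph{calm} at time $t$ if, in steps $t,\dots,t+\lambda^4$, it has at most $\lambda$ marks and none of its nodes holds a script with more than $\lambda^2$ rows. A petal is \emph{calm} at time $t$ if two conditions hold. First, its shortcuts are calm at all times in $[t,t+\ell^{20}]$. Second, in steps $t,\dots,t+\ell^{20}$, its fuse has at most $\ell$ marks and no fuse node holds a script with more than $\ell^2$ rows.

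\begin{lemma}\label{calm}
\begin{enumerate}[label=\alph*)]
\item A wire of order $\lambda$ is calm at $t$ with probability $1-e^{-\omega(\lambda)}$. In that case it is free of infection at some time in $[t,t+\lambda^4)$.
\item A petal is calm at $t$ with probability $1-e^{-\omega(\ell)}$. In that case no path stays in it throughout $[t,t+\ell^{19}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability of more than $\lambda$ marks is at most $(O(\lambda^5\epsilon))^\lambda\le\epsilon^{\lambda/2}$. The probability of a long script is at most $O(\lambda^5)(1-\delta)^{\lambda^2}$. A calm wire has at most $(|W|+\lambda)\lambda^2<\lambda^4$ rows available, so (G2) gives a).

The probability bound in b) follows in the same way, with a union bound over $e^{O(\ell)}$ shortcuts. Between visits to the fuse, a path in the petal stays in a single shortcut. Suppose that such a path runs within $[t,t+\ell^{20}]$ and is on the fuse at $b$ times. By a), its duration is at most
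\begin{equation}\label{duration}
b+(b+1)\ell^4 .
\end{equation}
By (G2), $b\le(kL+\ell)\ell^2=o(\ell^{15})$, so the duration is $o(\ell^{19})$.
\end{proof}

A \emph{crossing} of a wire is a path inside it from the entry to the exit.

\begin{lemma}\label{leak}
Let $W$ be a wire of order $\lambda$. There is an event $K(W,t)$ that occurs whenever a crossing starts at time $t$. It is determined by the marks of $W$, and the scripts held by its nodes, during $[t-B,t+\lambda^4]\cap[0,\infty)$. For a constant $c_0>0$,
\[
\PP\{K(W,t)\}\le e^{-c_0\lambda}\quad\text{for all }t,\qquad
\PP\{K(W,t)\}\le e^{-a(W)+o(\lambda)}\quad\text{for }t\ge B .
\]
\end{lemma}
\begin{proof}
Let $t\ge B$. For $2\le i\le h$, let $U_i$ consist of $x_{i-1}$ and the middle nodes of the $i$th diamond. Call $U_i$ \emph{regular} if each of its nodes has a mark in $[t-B,t)$ and none in $[t,t+\lambda^4]$. This has probability $1-o(1)$. Call a node open if its latest mark before $t$ is a waning mark. Let $K_i$ be the event that $U_i$ is not regular, or that the diamond conducts with these open nodes and the scripts held at time $t$. Then $\PP\{K_i\}\le q_{r_i}+o(1)$. The events $K_i$ are independent, because the sets $U_i$ are disjoint.

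Suppose that $W$ is calm at $t$ and a crossing starts at $t$. It ends before $t+\lambda^4$. When it first reaches $x_i$, it comes from a middle node $y$ of the $i$th diamond, which it entered from $x_{i-1}$. Since $i\ge2$, the path entered $x_{i-1}$ by an arrow as well. Thus both $x_{i-1}$ and $y$ were susceptible at some time in $[t,t+\lambda^4]$. If $U_i$ is regular, both are open by (G1), and their arrows come from the scripts held at time $t$. So $K_i$ occurs.

Let $K(W,t)$ be the event that $W$ is not calm at $t$ or that all $K_i$ occur. This gives the second bound, which implies the first for $t\ge B$.

For $t<B$, let $K_i$ instead be the event that $x_{i-1}$ has a mark in $[t,t+\lambda^4]$, or that its script at time $t$ has an arrow to a middle node of the $i$th diamond. Its probability is at most $1-\delta(1-\beta)^\rho+o(1)$, and the same argument applies.
\end{proof}

For a matching lower bound we must shield the wire from its surroundings while it regains susceptibility. Let $x$ be an end of a wire or fuse $W$, let $t\ge3B$, and let $t\le u\le t+B$. We say that $x$ is \emph{$(t,u)$-primed} if the following hold.
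\begin{itemize}
\item Its marks in steps $t-2B,\dots,u$ are exactly four waning marks, in steps $t-2B$, $u-2$, $u-1$ and $u$.
\item The script $\Pi(x,t-2B+1)$ has one row, while $\Pi(x,u-1)$ and $\Pi(x,u)$ have more than one.
\item The first rows of these three scripts have no arrow into $W$.
\end{itemize}
Since $x$ has $O(k)$ neighbors in $W$, this has probability at least $e^{-O(k)}$. It has two consequences.
\begin{enumerate}[label=(P\arabic*)]
\item Node $x$ sends no arrow into $W$ in steps $t-2B+1,\dots,u$.
\item If $x$ receives an arrow in step $u$, then at time $u+1$ it is infected and holds the unused script $\Pi(x,u+1)$.
\end{enumerate}
The first is immediate. For the second, note that in steps $u-1$ and $u$ the node has waning marks and cannot heal. So it is $S$ or $I$ at time $u$, and $I$ at time $u+1$.

\begin{lemma}\label{deliver}
Each wire $W$ of order $\lambda$ has a \emph{delay} $d\le\lambda^4$, depending only on its widths and on $p$, with the following property. For every $t\ge3B$ and every neighbor $v$ of the exit there is an event $D(W,t,v)$ of probability at least $e^{-a(W)-O(k)}$. On this event, if the entry receives an arrow in step $t$, then the exit sends an arrow to $v$ in step $t+d$. The event is determined by the marks and scripts of $W$ with time index in $[t-3B,t+B]$.
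\end{lemma}
\begin{proof}
Consider first an isolated outbreak without marks. At time $0$ the entry is infected, and each interior node is independently $S$ with probability $s$ and $R$ otherwise. All scripts are unused, and the exit sends nothing. Let $\alpha$ be the first step in which the exit receives an arrow.

Regard the entry and the susceptible nodes as open. Every infected node executes its whole script, so $\alpha<\infty$ if all the diamonds conduct. This has probability at least $e^{-a(W)}$. Except with probability $e^{-\omega(\lambda)}$, all scripts have at most $\lambda^2$ rows, and then a finite $\alpha$ is at most $|W|\lambda^2$. Hence some $b\le|W|\lambda^2$ satisfies $\PP\{\alpha=b\}\ge e^{-a(W)-O(k)}$. Put $d=b+2$.

Define $D(W,t,v)$ by the following conditions.
\begin{enumerate}[label=(\roman*)]
\item The entry is $(t,t)$-primed and has no mark in $[t+1,t+d]$.
\item The exit is $(t,t+d-1)$-primed, and the first row of $\Pi(x_h,t+d)$ has an arrow to $v$.
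\item Every interior node has a mark in $[t-3B,t-2B)$, a mark in $[t-B,t)$, and no mark in $[t,t+d]$.
\item The isolated outbreak has $\alpha=b$ when it is run with the following data. The entry uses $\Pi(x_0,t+1)$. An interior node uses the script it holds at time $t$, and is $S$ exactly if its latest mark before $t$ is a waning mark.
\item The wire is calm at $t-2B+1$.
\end{enumerate}
Conditions (i)--(iii) have joint probability at least $e^{-O(k)}$. Given them, (iv) has probability $\PP\{\alpha=b\}$. Subtracting the probability $e^{-\omega(\lambda)}$ that (v) fails gives the stated bound. By (i)--(iii), every node has a mark in $[t-3B,t-2B]$, so no older script is involved.

By (v) and (P1), no interior node is infected during $[t-B,t+1]$. At time $t+1$ an interior node is therefore $S$ or $R$ according to its latest mark. If the entry receives an arrow in step $t$, then by (P1) and (P2) the wire follows the isolated outbreak from time $t+1$. The exit receives an arrow in step $t+1+b=t+d-1$. Now (P2) and (ii) finish the proof.
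\end{proof}

Finally, we record how parallel copies amplify such events. Suppose that a node $z$ is adjacent to the entries of $M$ wires or fuses. Suppose that each entry is \emph{ready} with probability at least $q$, independently of the others and of the marks and scripts of $z$. A script has $1/\delta$ rows on average. Hence for a given script of $z$, or for the one it holds at a given time,
\begin{equation}\label{amplify}
\PP\{\text{some row has no arrow to a ready entry}\}\le\delta^{-1}e^{-\beta qM}.
\end{equation}

\section{Epidemic Eradication ($p\in\cF$)}

Fix $p\in\cF$ and a type $g$. Put $w=\ell^8$ if \eqref{F1} holds, and $w=\ell^{20}$ otherwise. The \emph{region} of a station consists of the station and its roads, without the far ends of these roads.

\subsection{Extinction in a Single Region}

\begin{lemma}\label{kill}
Consider the region of a post or of a town of type $g$. From every initial state, with probability at least $e^{-O(w)}$, no path stays in the region throughout $[0,5B]$.
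\end{lemma}
\begin{proof}
We treat a town first. On each of its roads, call the node adjacent to its core a \emph{valve}. Valves have degree two. We impose three conditions.
\begin{enumerate}[label=(E\arabic*)]
\item The petals are calm at all times in $[0,5B]$. The wires of the roads are calm at all times in $[0,B]$. Every script $\Pi(z,u)$ with $z\in Z$ and $u\le5B$ has at most $\ell^2$ rows.
\item For each $t\in[3B,4B]$, every row of each of these core scripts has the following arrows. For each $z'\in Z$, it has an arrow to a $(t,t)$-primed fuse entry $x$ such that the first row of $\Pi(x,t+1)$ has an arrow to $z'$. If \eqref{F1} holds, then for each interior fuse node $v$ it also has an arrow to the entry of a shortcut $W$ of $v$ for which $D(W,t,v)$ occurs.
\item The valves and junctions have no marks in $[0,5B]$, and their initial scripts have one row. For the valves this row has no arrows.
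\end{enumerate}
By Lemma \ref{calm}, (E1) fails with probability $e^{-\omega(\ell)}$. Here the union over the $e^{O(\Lambda)}$ lanes is absorbed by their bound $e^{-\omega(\Lambda)}$. For (E2) we use \eqref{amplify}. In its first part $qM\ge2^\ell e^{-O(k)}$. In its second part, with $r$ as in \eqref{F1}, Lemma \ref{deliver} gives
\[
qM\ge N_re^{-a_r(p)\ell-O(k)}\ge e^{\eta\ell-O(k)} .
\]
There are $e^{O(\ell)}$ choices of script, time and target, so (E2) also fails with probability $e^{-\omega(\ell)}$. Condition (E3) has probability at least $e^{-O(k)}$. Therefore all three hold with probability at least $e^{-O(k)}$.

Let $\sigma$ be the first time in $[3B,4B]$ at which a core node is infected, with $\sigma=4B$ if there is none. Condition on all variables except the marks of this core from step $3B$ on. This determines (E1)--(E3), and $\sigma$ is a stopping time for the remaining marks. Thus, with conditional probability
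\[
(1-\gamma-\theta)^{|Z|(w+1)}\ge e^{-O(w)},
\]
the core has no mark in steps $\sigma,\dots,\sigma+w$. Assume this and (E1)--(E3), and suppose that a path stays in the region throughout $[0,5B]$.

A path that visits a valve ends there. So before time $5B$ our path stays in one road or in the town. In a road it is at a junction at most twice, by (E3), and otherwise it stays in single wires. Its duration would then be at most $3\Lambda^4+2<B$. Hence it stays in the town.

By Lemma \ref{calm}, the path visits the core during $[3B,3B+\ell^{19}]$. So a core node is infected at time $\sigma$. By (E2), every core node receives an arrow in step $\sigma+1$, and therefore none is susceptible at time $\sigma+2$. By (G1), (G2) and (E1), all core nodes are recovered throughout
\[
J=[\sigma+2\ell^4,\ \sigma+w].
\]
During $J$ the path stays in one petal. If $w=\ell^{20}$, this contradicts Lemma \ref{calm}.

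Now let \eqref{F1} hold. By (E2) and Lemma \ref{deliver}, every interior node of the fuse receives an arrow in one of the steps $\sigma,\dots,\sigma+\ell^4$. So it is not susceptible at some time in $[\sigma,\sigma+\ell^4+1]$. Suppose that it is infected at a time in $J$ and has had no mark since $\sigma$. By (G1) it has then been infected for more than $\ell^2$ steps on one script, which calmness excludes.

Consequently, the rows executed on the fuse during $J$ come from at most $\ell+2$ scripts: those issued by marks since $\sigma$, and those held by the two ends at time $\sigma$. We may take $b\le(\ell+2)\ell^2$ in \eqref{duration}. The path then lasts $O(\ell^7)$ steps in the petal, which is less than the length of $J$. This is a contradiction.

For a post, require that its two roads are calm at all times in $[0,B]$, and that the post has no marks in $[0,5B]$ and an initial script with one row. This has probability at least $e^{-O(k)}$. A path in the region that starts at time $0$ then lasts at most $2\Lambda^4+1$ steps.
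\end{proof}

\subsection{Mixing Time of the Markov Chain}

\begin{theorem}\label{fast}
For sufficiently small fixed $\epsilon$, the mixing time on $G_m$ is $O(\log n)$, uniformly in $p\in\cF$ and $\gamma\in[\epsilon,2\epsilon]$.
\end{theorem}
\begin{proof}
Let $H_g$ be the union of the regions of the towns of type $g$ and of the posts in the stretches next to their run. Put $T=\lceil e^{\ell w}\rceil$. We claim that, from every initial state, each of the following has probability at most $T^{-3}$:
\begin{enumerate}[label=(\roman*)]
\item a path stays in a given region of $H_g$ throughout $[B,T]$;
\item a path traverses a given road of $H_g$ during $[B,T]$.
\end{enumerate}
By Lemma \ref{kill} and the Markov property, (i) has probability at most
\[
\big(1-e^{-O(w)}\big)^{\lfloor(T-B)/(5B)\rfloor}\le e^{-\sqrt T}.
\]
For (ii) we apply Lemma \ref{leak} in both directions. If \eqref{F1} holds, then $\log T=O(\ell^9)$. The path must cross a cap or a plain road, which has probability at most $2Te^{-c_0\ell^{10}}$. Otherwise \eqref{F2} holds, and $\log T=O(\ell^{21})=o(\Lambda)$. A plain road is then crossed with probability at most $2Te^{-c_0\Lambda}$. To traverse a road of type $g$ the path must cross a lane, which has probability at most
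\[
2TNe^{-a_+(p)\Lambda+o(\Lambda)}\le e^{-\eta\Lambda+o(\Lambda)}.
\]
This proves the claim.

A path that traverses no road stays in one region. In $T$ steps, paths from a given region can meet only $O(T)$ regions and roads. So the probability that some path in $H_g$ from a given region lasts $T$ steps is $O(T^{-2})$. The expected number of regions containing the endpoints of such paths is $O(T^{-1})\le1/2$.

Let $Y_i$ count the regions of $H_g$ that contain the endpoint of a path in $H_g$ over $[0,iT]$. By the Markov property $\EE Y_{i+1}\le\frac12\EE Y_i$, and so $\EE Y_i\le3m2^{-i}$.

A path of duration less than $m$ cannot pass through a whole stretch of posts, so it lies in some $H_g$. There are finitely many types. Hence, for large $m$, the infection is gone after $O(\log m)$ steps with probability at least $7/8$.

From then on, couple the chain with a stationary copy that uses the same marks. The two agree at a node as soon as it has had a mark. After another $\lceil\log(8n)/(\gamma+\theta)\rceil$ steps they agree everywhere with probability at least $7/8$.
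\end{proof}

\section{Epidemic Spread ($p\in\cE$)}

Fix $p\in\cE$ and a type $g$ that satisfies \eqref{cover}. We use only the towns of type $g$, numbered $1,\dots,m$, and the roads between them. In this section $T=\lceil e^{\ell^{11}}\rceil$.

Start from $\pi$ at time $0$. At time $T$, infect a core node $z_0$ of town $1$ that lies on no road. From time $T$ on, this is the process of Theorem \ref{main}b). Lemmas \ref{calm}--\ref{deliver} still apply, because $z_0$ belongs to no wire or petal. We say that a core is infected if one of its nodes is.

\subsection{Persistence in a Single Town}

\begin{lemma}\label{fuse}
Consider a petal whose fuse has length $d$, a time $t\ge3B$, and a core node $z'$. There is an event of probability at least $e^{-O(k)}$ on which the following holds: if the entry of the fuse receives an arrow in step $t$, then its exit sends an arrow to $z'$ in step $t+d$. The event is determined by the marks of the petal, and the scripts held by its nodes, during $[t-3B,t+B]$.
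\end{lemma}
\begin{proof}
Let $y_1$ and $y_d$ be the entry and the exit. Call an interior fuse node \emph{available} if it has a mark in $[t-B,t)$, the last such mark is a waning mark, and it has no mark in $[t,t+L]$. This has probability $s-o(1)$. We require the following.
\begin{enumerate}[label=(\roman*)]
\item The entry is $(t,t)$-primed, the exit is $(t,t+d-1)$-primed, and the first row of $\Pi(y_d,t+d)$ has an arrow to $z'$.
\item There are available nodes $y_2,\dots,y_{d-1}$, with $y_i$ in layer $i$, such that for each $1\le i<d$ the script held by $y_i$ at time $t+1$ has an arrow to $y_{i+1}$ in its first row.
\item The petal is calm at $t-2B+1$, and $K(W,u)$ fails for every shortcut $W$ of the petal and every $u\in[t-2B,t+L]$.
\end{enumerate}
Given (i), choose the nodes in (ii) one layer at a time. Each interior layer fails with probability at most $(1-\beta s/2)^k=o(1/L)$, and the arrow to $y_d$ is present with probability $\beta$. So (i) and (ii) hold with probability at least $e^{-O(k)}$. By Lemmas \ref{calm} and \ref{leak} and by \eqref{cover}, condition (iii) fails with probability at most
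\[
e^{-\omega(\ell)}+3BkL\sum_{r\le\rho}N_re^{-a_r(p)\ell+o(\ell)}\le e^{-\eta\ell+o(\ell)} .
\]
Since $\ell=k^2$, all three conditions hold with probability at least $e^{-O(k)}$.

We claim that no interior node in layer $i$ is then infected at any time $u\in[t-B,t+i-1]$. Suppose otherwise, and trace the infection back along a path to $z_0$. Let $u_0$ be the last time at which this path is in the core or at an end of the fuse. A path can enter the petal only from the core, so calmness gives $u_0\ge t-2B+1$.

If the path is in the core at time $u_0$, it must cross a shortcut starting at time $u_0+1$, which (iii) excludes. So it leaves an end of the fuse by an arrow into the fuse in step $u_0$. If this end is the exit, (P1) gives $u_0\ge t+d>u$, which is impossible. If it is the entry, (P1) gives $u_0\ge t+1$. Each shortcut is attached to a single fuse node, so the path needs at least $i-1$ steps to reach layer $i$. Then $u\ge t+i$, a contradiction. The claim follows.

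By the claim and availability, each interior $y_i$ is susceptible at time $t+i-1$ and its script is unused. Suppose that $y_1$ receives an arrow in step $t$. By (P2), (ii) and induction, each $y_i$ with $i<d$ is infected at time $t+i$ and sends an arrow to $y_{i+1}$ in step $t+i$. The exit thus receives an arrow in step $t+d-1$. By (P2) and (i), it sends an arrow to $z'$ in step $t+d$.
\end{proof}

Call a step \emph{saturated} for a town if every node of its core receives an arrow in that step.

\begin{lemma}\label{renew}
For each town and each $t\ge3B$ there is an event $Q(t)$ of probability at least $1-e^{-L/4}$ on which the following holds: if the core is infected at time $t$, then steps $t+3,\dots,t+L$ are saturated, and the core is infected at some time in $[t+3,t+L-3]$. The event is determined by the marks of the town, and the scripts held by its nodes, during $[t-3B,t+B]$.
\end{lemma}
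\begin{proof}
For all $z,z'\in Z$ and $3\le d\le L$, require that every row of the script held by $z$ at time $t$ has an arrow to the entry of a fuse of length $d$ for which the event of Lemma \ref{fuse} occurs. By \eqref{amplify}, this fails with probability at most
\[
|Z|^2L\delta^{-1}\exp\big(-2^\ell e^{-O(k)}\big)\le e^{-L}.
\]
This requirement gives the saturated steps.

Require also that some core node has a waning mark in a step $u\in[t+3,t+L-5]$ and no vaccine mark in step $u+1$. Consider only values of $u$ of one parity. Since $\gamma|Z|\ge1$, this fails with probability at most $e^{-L/3}$. If that node is not infected at time $u$ or $u+1$, it is susceptible at time $u+1$. Step $u+1$ is saturated, so the node is then infected at time $u+2$.
\end{proof}

\subsection{Mixing Time of the Markov Chain}

We first show that a town can infect its neighbors.

\begin{lemma}\label{road}
For each road of type $g$, each direction and each $t\ge3B$, there is an event of probability at least $e^{-O(\ell^{10})}$ on which the following holds: if step $t$ is saturated for the first town, then the core of the second town is infected at some time in $[t,t+B]$. The event is determined by the marks and scripts of the road with time index in $[t-3B,t+2B]$.
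\end{lemma}
\begin{proof}
Orient all wires in the given direction. Let $d_1$ and $d_2$ be the delays of a cap and of a lane, and let $x$ be the second junction. By \eqref{cover},
\[
Ne^{-a_+(p)\Lambda-O(k)}\ge e^{\eta\Lambda-O(k)} .
\]
So with probability $1-o(1)$ some lane $W$ satisfies $D(W,t+d_1,x)$. Choose the first such lane. Require the event of Lemma \ref{deliver} for the first cap at time $t$, with the entry of $W$ as target. Require it also for the second cap at time $t+d_1+d_2$, with any fixed target.

The two caps and the lanes have disjoint node sets, and each cap event has probability at least $e^{-O(\ell^{10})}$. The exit of the second cap is a core node. It sends an arrow, and is therefore infected, at time $t+2d_1+d_2\le t+B$.
\end{proof}

\begin{theorem}\label{slow}
Let $\epsilon$ be sufficiently small, $p\in\cE$, $\gamma\in[\epsilon,2\epsilon]$ and $m\ge2$. With probability at least $3/4$, the infection started at $z_0$ lasts at least $2^m$ steps. In particular $\tmix\ge2^m$.
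\end{theorem}
\begin{proof}
Consider the sites $(j,i)$ with $1\le j\le m$ and $i\ge1$. A site is \emph{active} if the core of town $j$ is infected at some time in $[iT,(i+1)T)$. Thus $(1,1)$ is active. A site is \emph{good} if the following hold, and \emph{bad} otherwise.
\begin{enumerate}[label=(\roman*)]
\item Every node of town $j$ has a mark in $[(i-1)T,iT-3B)$.
\item The event $Q(t)$ occurs in town $j$ for all $t\in[iT,(i+2)T]$.
\item For each road of type $g$ out of town $j$, the event of Lemma \ref{road} occurs for some $t\in[(i+1)T+3,(i+2)T-B)$.
\end{enumerate}
The first two conditions fail with probability at most $e^{O(\ell)-\epsilon T/2}$ and $3Te^{-L/4}$. For the third, times that are $6B$ apart give independent events, and $(T/B)e^{-O(\ell^{10})}\to\infty$. So each site is bad with probability at most some $\zeta=o(1)$.

Because of (i), goodness is determined by the marks and scripts of town $j$ and its roads with time index in $[(i-1)T,(i+3)T]$. Sites with $|j-j'|\ge3$ or $|i-i'|\ge5$ therefore use disjoint variables. Hence any $b$ given sites are all bad with probability at most $\zeta^{b/45}$.

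Let $(j,i)$ be active and good. Repeated use of Lemma \ref{renew} shows that all steps in $[(i+1)T+3,(i+2)T]$ are saturated for town $j$. By (iii), those of the sites $(j\pm1,i+1)$ that exist are active. Let $\mathcal C$ be the set of sites reachable from $(1,1)$ by such moves out of good sites. All its sites are active.

Suppose that the highest level of $\mathcal C$ is $h<2^m$. Place the tile $\{(x,y):|x-j|+|y-i|\le1\}$ on each site of $\mathcal C$. The tiles are connected through their sides, so the outer boundary $\Gamma$ of their union is a simple closed polygon. It passes through $(1,0)$. Traverse it counterclockwise. The sides traversed leftwards are upper sides of tiles. If such a side lies in the strip $1\le x\le m$, then the site below it is bad, since otherwise the tile above it would also be present. Each tile has two upper sides. There are two cases.

Suppose that $\mathcal C$ misses column $m$, and let $\Gamma$ have $b$ sides. Exactly $b/2$ of them go leftwards, and $b\ge2(h+1)$. A leftward side outside the strip belongs to a site in column $1$. Each such site has one upper side outside the strip, and there are at most $(h+1)/2\le b/4$ such sites. So $\Gamma$ determines at least $b/8$ bad sites. There are at most $4^b$ such polygons.

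Suppose instead that $\mathcal C$ meets column $m$. Then $\Gamma$ contains an arc that runs within the strip from $x=m$ to $x=1$. It has $b\ge m-1$ sides, and at least half of them go leftwards. So the arc determines at least $b/4$ bad sites. There are at most $(2^m+1)4^b$ such arcs.

Consequently, $\mathcal C$ fails to reach level $2^m$ with probability at most
\[
\sum_{b\ge4}\big(4\zeta^{1/360}\big)^b+(2^m+1)\sum_{b\ge m-1}\big(4\zeta^{1/360}\big)^b .
\]
For small $\epsilon$ this is at most $1/4$ for all $m\ge2$. If level $2^m$ is reached, the infection lasts at least $(2^m-1)T\ge2^m$ steps. Since $\pi$ gives no mass to states with infected nodes, the distance to $\pi$ after $2^m$ steps is at least $3/4$.
\end{proof}

Since $n=\Theta(m)$, Theorems \ref{fast} and \ref{slow} together prove Theorem \ref{main}.

\section{Vaccination}

\subsection{Slow Vaccination}

Taking $\cF$ and $\cE$ on a line with fixed $\beta$ and $\delta$ answers the question of the introduction.

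\begin{corollary}
Fix $\beta,\delta\in(0,1)$. Take finitely many disjoint closed intervals in $[0,1)$, possibly single points, and label each of them fast or slow, using both labels. For every sufficiently small $\gamma$ there is a sequence of connected bounded-degree graphs on which, in both models, the mixing time is $O(\log n)$ when the coverage lies in a fast interval and $e^{\Omega(n)}$ when it lies in a slow interval.
\end{corollary}

For example, label $\{0\}$ fast and $[0.01,0.99]$ slow. Without vaccination, the epidemic then dies out in logarithmic time from every initial state. With any coverage between $1\%$ and $99\%$, one suitably placed case starts an exponentially long epidemic with probability at least $3/4$.

\subsection{Fast Vaccination}

In Theorem \ref{main}, both waning and vaccination are much slower than healing. Some assumption of this kind is needed. The next statement is a standard monotone coupling, of the kind used for the contact process in a dynamic environment \cite{remenik}.

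\begin{proposition}
Consider the vaccination-dominant model on any graph, with $\delta\le\theta\le1-\gamma$. Consider a second such chain with the same $\delta$, $\gamma$ and initial state, and with $\beta'\ge\beta$ and $0\le\theta'\le\theta$. The chains can be coupled so that, at all times, every node infected in the first is infected in the second. Moreover,
\[
\tmix\le2\tmix'+\lceil\log(8n)/(\gamma+\theta)\rceil .
\]
\end{proposition}
\begin{proof}
Order the states by $R<S<I$, and suppose that the first configuration is below the second. Then $f\le f'$ at every node.

From the states $R,S,I$, the probabilities of being in $R$ after one step are $1-\gamma,\theta,\delta$ in the first chain and $1-\gamma,\theta',\delta$ in the second. The first list is nonincreasing, and it is termwise at least the second. The probabilities of being in $I$ are $0,(1-\theta)f,1-\delta$ and $0,(1-\theta')f',1-\delta$. Here the first list is nondecreasing, and it is termwise at most the second. So the next states of each node are stochastically ordered, and a shared uniform variable at each node preserves the order.

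From any state, the second chain has an infected node after $\tmix'$ steps with probability at most $1/4$. After $2\tmix'$ steps this probability is at most $1/16$, and the same then holds for the first chain. The coupling at the end of the proof of Theorem \ref{fast} gives the bound.
\end{proof}

For instance, take $\cF=\{(\beta,\delta,1)\}$ and $\cE=\{(\beta,\delta,1/2)\}$. The conclusion of Theorem \ref{main} holds for small $\gamma$, but in the vaccination-dominant model it is impossible for $\delta\le\gamma\le1/2$.

\section{Conclusions}

For the exact SIRS chain with vaccination and sufficiently long immunity, fast and slow mixing can be prescribed on any two disjoint compact sets of infection probabilities, healing probabilities and coverages. The existence of a herd immunity threshold is therefore a property of particular networks and rates, and it does not follow from the model or from a bound on the degrees. Our construction says nothing about parameters outside the two sets, and it does not prescribe the dependence on $\gamma$. Its degree bound is $\exp(O(\log^{44}(1/\epsilon)))$. We leave open whether vaccination can turn fast mixing into slow mixing on lattices or on sparse random graphs.

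\end{document}
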